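# The Dependence on the Poles of the Manifold of State-Feedback Matrices in the Pole Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a controllable real pair $(F,G)$, the matrices $K$ that put $F+GK$ in a given similarity class form a manifold. We study what this manifold retains of the assigned eigenvalues. Up to birational diffeomorphism, it depends only on the Segre characteristics of the real and of the nonreal eigenvalues. Up to polynomial isomorphism, and for distinct poles, the answer depends on the controllability indices. If there are at least two inputs and all the indices are equal and at least 2, two such manifolds are isomorphic exactly when the sets of poles differ by a real Möbius transformation. If some input is redundant, all sets of distinct real poles give isomorphic manifolds. Both facts come from results on a transversal slice to a nilpotent $n\times n$ matrix with $r$ Jordan blocks: its intersections with complex similarity classes of simple spectrum are classified up to isomorphism for $2\le r\le n-2$, and their products with $\mathbb C^{2r-2}$ are shown to be all isomorphic.

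## 1. Introduction

Consider a controllable system
$$\dot x(t)=Fx(t)+Gu(t),\qquad F\in\mathbb R^{n\times n},\quad G\in\mathbb R^{n\times m},$$
with controllability indices $k_1\ge\dots\ge k_r>0=k_{r+1}=\dots=k_m$, where $r=\operatorname{rank}G$. Let $\mathcal O(\underline\alpha)$ be the similarity class with invariant polynomials $\underline\alpha$, and put
$$\mathcal H_{(F,G)}(\underline\alpha)=\{K\in\mathbb R^{m\times n}: F+GK\in\mathcal O(\underline\alpha)\}.$$
When the class has a set $\Lambda$ of $n$ distinct eigenvalues, we write $\mathcal H_{(F,G)}(\Lambda)$.

Rosenbrock's theorem [17] says when this set is nonempty. Baragaña, Puerta and Zaballa [2] proved that it is a differentiable manifold and constructed charts for it. The pattern of free parameters in their charts does not involve the values of the eigenvalues, but the domains of the charts do. This raises the question of whether the manifold itself depends on those values. In control terms: can the gains that assign one set of poles be converted, one to one and by a formula, into the gains that assign another?

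The answer depends on whether the formula may contain divisions, and on the number
$$\delta=\sum_{1\le i<j\le m}(k_i-k_j).$$

1. A *rational* conversion exists between any two classes whose real eigenvalues, and whose nonreal eigenvalues, have the same Segre characteristics (Theorem 3.1).
2. If $\delta=0$, $m\ge2$ and $k_1\geq2$, a *polynomial* conversion with polynomial inverse exists between two sets of distinct poles if and only if they differ by a real Möbius transformation (Corollary 5.3). The variety of gains then determines the cross-ratios of the poles.
3. If $\delta\ge 2r-2$, or if $m>r$, such a polynomial conversion exists between any two sets of distinct real poles. If $\delta\geq r^2+r-2$, it exists between any two self-conjugate sets of distinct poles with equally many real elements (Theorem 6.3 and Corollary 6.4).

Thus repeating one column of $G$ can erase all the information that the variety carries about a set of distinct real poles.

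We obtain items 2 and 3 by splitting $\mathcal H_{(F,G)}(\Lambda)$ as $X_\Lambda\times\mathbb R^\delta$. The factor $X_\Lambda$ is the intersection of a similarity class with the space of Popov forms [16], which is the transversal slice of Mirković and Vybornov [14]. We classify the varieties $X_\Lambda$ for $2\le r\le n-2$ (Theorem 5.2) and then study their cylinders.

The closest earlier results concern the indices $(n-1,1)$, for which $X_\Lambda$ is a Danielewski surface $xy=p(z)$. The isomorphism classes of these surfaces are known [5], and their products with a line are all isomorphic by Danielewski's fibre product argument [6]. To our knowledge, neither statement had been extended to general indices. There are also period maps and Torelli-type theorems for related spaces in which a symplectic or hyperkähler structure is part of the data [11, 12, 15]. Here an isomorphism is not assumed to preserve any such structure.

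Three ideas are borrowed. Dubouloz and Finston [8] used the de Rham class of a volume form to distinguish affine varieties. Lemma 6.1 adapts Dubouloz's vector bundle version [7] of Danielewski's argument. Moving a few poles at a time is classical modal control [18], and so is reflecting them by means of a Lyapunov equation [1].

Section 2 collects the preliminary material, and Section 3 gives the rational conversion. Section 4 describes the symplectic form, some cycles and the line bundles of $X_\Lambda$. These are used in Section 5 to recover the poles. Section 6 constructs the polynomial conversions and ends with an example. Section 7 lists the cases that remain open.

## 2. Notation and preliminary results

Throughout, $\mathbb F$ is $\mathbb R$ or $\mathbb C$. We write $Y\cong Y'$ if there is a *polynomial isomorphism*, that is, a bijection which, together with its inverse, is given by polynomials over $\mathbb F$. A *birational diffeomorphism* is a bijection which, together with its inverse, is given locally in the Zariski topology by real rational functions with nonvanishing denominators.

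We put $k=k_1$. The Brunovsky indices $r=r_1\ge\dots\ge r_k>0$ form the conjugate partition of $(k_1,\dots,k_r)$. Standard basis vectors are denoted by $e_i$.

### 2.1. Polynomial matrices and Popov forms

Let $(F_c,G_c)$ be the Brunovsky pair with $r$ inputs. Thus $F_c$ is the direct sum of upper triangular nilpotent Jordan blocks of sizes $k_1,\dots,k_r$, and the $j$-th column $g_j$ of $G_c$ is the last basis vector of the $j$-th block. Put $A_K=F_c+G_cK$ and $\mathcal H(\underline\alpha)=\mathcal H_{(F_c,G_c)}(\underline\alpha)$. The affine maps in [2, Proposition 3.3 and Remark 4.6] give
$$\mathcal H_{(F,G)}(\underline\alpha)\cong\mathcal H(\underline\alpha)\times\mathbb R^{(m-r)n}.\tag{1}$$

Let $\Psi(s)$ be the block diagonal $n\times r$ matrix with blocks $(1,s,\dots,s^{k_j-1})^T$, and set
$$D_0(s)=\operatorname{diag}(s^{k_1},\dots,s^{k_r}),\qquad D_K(s)=D_0(s)-K\Psi(s).$$
Then
$$(sI-A_K)\Psi(s)=G_cD_K(s).\tag{2}$$
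The matrices $D_K$ are exactly the polynomial matrices $D$ such that $DD_0^{-1}\to I$ as $s\to\infty$. Moreover, $D_K$ and $sI-A_K$ have the same determinant and the same elementary divisors [10, Ch. 6].

Let $\mathcal S$ be the space of those $K$ for which the $i$-th row of $K\Psi(s)$ has degree less than $k_i$, for every $i$. Then
$$\dim\mathcal S=\sum_{i,j}\min(k_i,k_j)=n+2\ell,\qquad\text{where}\quad \ell=\sum_{j=1}^k\binom{r_j}2 .$$
Its codimension is $\delta_0=\sum_{i<j\le r}(k_i-k_j)$.

Write $K\sim K'$ if $TA_KT^{-1}=A_{K'}$ and $TG_c=G_c$ for some invertible $T$. By controllability, $T$ is unique. The next lemma is essentially due to Popov [16]. We prove it because we need all the maps to be polynomial.

**Lemma 2.1.** *Each $K$ is equivalent to exactly one $\rho(K)\in\mathcal S$. The matrix $\rho(K)$ and the corresponding $T$ and $T^{-1}$ are polynomial in $K$. There is a polynomial isomorphism $\mathbb F^{r\times n}\to\mathcal S\times\mathbb F^{\delta_0}$ whose first component is $\rho$.*

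**Proof.** Let $C_K$ have columns $A_K^ag_j$, $0\le a<k_j$. Modulo the span of the vectors $F_c^bg_i$ with $b<a$, we have $A_K^ag_j\equiv F_c^ag_j$. Hence $\det C_K$ is a nonzero constant. Since $F_c^{k_j}g_j=0$, it also follows that
$$A_K^{k_j}g_j=\sum_i\ \sum_{a<\min(k_i,k_j)}c_{ija}A_K^ag_i .$$
The $c_{ija}$ are polynomial in $K$. They determine the pair $(A_K,G_c)$ in the basis $C_K$, so they are complete invariants for $\sim$. Define $\rho(K)\in\mathcal S$ by $(\rho(K)\Psi)_{ij}=\sum_ac_{ija}s^a$.

By (2), the columns of $D_K$ belong to the module $\{u\in\mathbb F[s]^r:\sum_iu_i(A_K)g_i=0\}$. This shows that $\rho$ is the identity on $\mathcal S$. Therefore $\rho(K)$ is the only element of $\mathcal S$ equivalent to $K$, and $T=C_{\rho(K)}C_K^{-1}$.

The module has codimension $n=\deg\det D_K$, so the columns of $D_K$ are a basis of it. Thus $K\sim K'$ if and only if $D_K=D_{K'}U$ with $U$ unimodular. The normalization at infinity is equivalent to $\deg(U-I)_{ij}<k_j-k_i$ for all $i,j$. The polynomial matrices satisfying these bounds are unitriangular and form an affine space of dimension $\delta_0$. Finally,
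$$U=\operatorname{adj}(D_{\rho(K)})D_K/\det D_K$$
is polynomial in $K$, because the divisor is monic in $s$. The required isomorphism is $K\mapsto(\rho(K),U)$. $\square$

With $X(\underline\alpha)=\mathcal H(\underline\alpha)\cap\mathcal S$, Lemma 2.1 and (1) give
$$\mathcal H_{(F,G)}(\underline\alpha)\cong X(\underline\alpha)\times\mathbb R^{\delta}.\tag{3}$$

### 2.2. Möbius transformations and shifts

Let $h$ be a Möbius transformation over $\mathbb F$ that is finite at the eigenvalues of $\underline\alpha$. We denote by $h\underline\alpha$ the class obtained by moving each eigenvalue $\lambda$ to $h(\lambda)$ and keeping its Segre characteristic.

**Lemma 2.2.** *We have $\mathcal H(\underline\alpha)\cong\mathcal H(h\underline\alpha)$. If $h$ is affine, then also $X(\underline\alpha)\cong X(h\underline\alpha)$.*

**Proof.** Write $h^{-1}(s)=(as+b)/(cs+d)$. The matrix
$$\widetilde D(s)=D_K(h^{-1}(s))\,D_0(cs+d)$$
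is polynomial, and $\widetilde DD_0^{-1}$ has a limit $E$ at infinity. Namely, $E=D_K(a/c)D_0(c)$ if $c\ne0$, and $E=D_0(a)$ if $c=0$. In both cases $\det E$ is a nonzero constant on $\mathcal H(\underline\alpha)$. So $E^{-1}\widetilde D=D_{K'}$, with $K'$ polynomial in $K$.

The partial multiplicities of $D_{K'}$ at $h(\lambda)$ are those of $D_K$ at $\lambda$, and they add up to $n$. Hence $K'\in\mathcal H(h\underline\alpha)$. The same construction with the inverse of $\left[\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right]$ gives the inverse map. If $c=0$, the bounds on the row degrees that define $\mathcal S$ are preserved. $\square$

Two real classes have the *same type* if some bijection between their sets of eigenvalues commutes with conjugation and preserves Segre characteristics. A *shift* adds a real number $\tau\neq0$ to one real eigenvalue, or to one conjugate pair, without making it equal to another eigenvalue.

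**Lemma 2.3.** *Two real classes of the same type are joined by a finite chain of shifts and real Möbius transformations. If all the eigenvalues are real, shifts suffice.*

**Proof.** By passing through unoccupied positions, it is enough to move one eigenvalue $\lambda$, with its conjugate, to an unoccupied position $\lambda'$. In the real case this is a shift.

Otherwise, take $\lambda$ and $\lambda'$ in the upper half-plane. For large real $t$, the circle through $\lambda$ tangent to the real axis at $t$ meets the horizontal line through $\lambda'$ at a point $\lambda''$ with $\operatorname{Re}\lambda''\ge t$. This point is unoccupied. The map $h(s)=-1/(s-t)$ sends the circle to a horizontal line. So $h$, a shift and $h^{-1}$ take $\lambda$ to $\lambda''$ and restore the other eigenvalues. A second shift takes $\lambda''$ to $\lambda'$. $\square$

### 2.3. Partial pole assignment

Suppose that $\det(sI-A_K)=p_0(s)q(s)$ with $p_0$ and $q$ monic and coprime. Let
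$$W:\mathbb F^n\longrightarrow V=\mathbb F^n/\operatorname{Im}q(A_K)$$
be the projection, let $J$ be the map induced by $A_K$ on $V$, and put $B=WG_c$. The pair $(J,B)$ is controllable, and $J$ has characteristic polynomial $q$.

For $L\in\operatorname{Hom}(V,\mathbb F^r)$, the matrix $A_{K+LW}$ agrees with $A_K$ on $\operatorname{Ker}W$ and induces $J+BL$ on $V$. Suppose that the characteristic polynomial $q'$ of $J+BL$ is coprime to $p_0$. Then $A_{K+LW}$ is similar to the direct sum of these two maps, and $\operatorname{Im}q'(A_{K+LW})=\operatorname{Ker}W$. In particular, *the new gain has the same $V$, $W$ and $B$.*

## 3. The birational diffeomorphism class of $\mathcal H_{(F,G)}$

**Theorem 3.1.** *If $\underline\alpha$ and $\underline\beta$ have the same type, then $\mathcal H_{(F,G)}(\underline\alpha)$ and $\mathcal H_{(F,G)}(\underline\beta)$ are birationally diffeomorphic.*

**Proof.** By (1) and Lemmas 2.2 and 2.3, it is enough to treat $(F_c,G_c)$ and one shift $\lambda\mapsto\lambda+\tau$. Let $q$ be the factor of the characteristic polynomial that belongs to $\{\lambda,\bar\lambda\}$, and put $c=\operatorname{Re}\lambda+\tau/2$.

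Choose a basis of $V$. All the eigenvalues of $J-cI$ have real part $-\tau/2\ne0$, and $(J,B)$ is controllable. Therefore
$$(J-cI)\Sigma+\Sigma(J-cI)^T=BB^T\tag{4}$$
has a unique solution $\Sigma$, which is symmetric and definite. Put
$$K'=K-B^T\Sigma^{-1}W.$$
This matrix does not depend on the basis. Since $q(A_K)$ has constant rank, $K'$ is locally a rational function of $K$ without poles on $\mathcal H(\underline\alpha)$.

By (4), the map $J'=J-BB^T\Sigma^{-1}$ satisfies
$$J'-cI=-\Sigma(J-cI)^T\Sigma^{-1}.$$
As $2c-\bar\lambda=\lambda+\tau$, we get $K'\in\mathcal H(\underline\beta)$. The opposite shift uses the same $c$, $W$ and $B$, and the solution of (4) for $J'$ is $-\Sigma$. Hence it sends $K'$ back to $K$. By symmetry, the two maps are mutually inverse. $\square$

## 4. Geometric structure of $X_\Lambda$

From now on, $\Lambda=\{\lambda_1,\dots,\lambda_n\}$ and $\Lambda'$ are sets of $n$ distinct complex numbers, self-conjugate when $\mathbb F=\mathbb R$. We write $\mathcal H_\Lambda$ and $X_\Lambda$ for the corresponding sets $\mathcal H(\underline\alpha)$ and $X(\underline\alpha)$. They are closed algebraic sets. In this section $\mathbb F=\mathbb C$ and $r\ge2$.

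The eigenspaces $\operatorname{Ker}(\lambda_iI-A_K)$ form a line bundle $\mathcal L_i$ on $\mathcal H_\Lambda$. By (2), it is isomorphic to the bundle with fibres $\operatorname{Ker}D_K(\lambda_i)$. By Lemma 2.1, it is the pull-back under $\rho$ of its restriction to $X_\Lambda$, and $\rho$ identifies the complex cohomology rings of the two spaces. Put $x_i=c_1(\mathcal L_i)$. Since $\bigoplus_i\mathcal L_i$ is trivial,
$$\sum_ix_i=0,\qquad\sum_ix_i^2=0.\tag{5}$$

The similarity class of a matrix $A$ carries the Kirillov–Kostant symplectic form
$$\omega_A([\xi,A],[\eta,A])=\operatorname{tr}(A[\xi,\eta]).$$
We pull it back to $X_\Lambda$ by $K\mapsto A_K$. The scaling argument in the next proof is the one used for Slodowy slices [9].

**Proposition 4.1.** *The variety $X_\Lambda$ is smooth of dimension $2\ell$, the form $\omega$ is nondegenerate on it, and*
$$[\omega]=2\pi\sqrt{-1}\,\sum_i\lambda_ix_i.\tag{6}$$

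**Proof.** Let $\mathcal C=G_c\mathcal S$, and let $\mathcal C^\perp$ be its orthogonal space for the bilinear form $\operatorname{tr}(\xi\eta)$. A matrix $Y$ commuting with $F_c$ is determined by the vectors $Yg_j$, and these may be chosen freely in $\operatorname{Ker}F_c^{k_j}$. This kernel is spanned by the first $\min(k_i,k_j)$ basis vectors of each block $i$. Those are exactly the free positions in the $j$-th row of $K\in\mathcal S$.

Hence $\operatorname{tr}(G_cKY)$ is a perfect pairing between $\mathcal C$ and the centralizer of $F_c$, and $\mathcal C^\perp$ is a complement of that centralizer. The radical of the form $\beta_A(\xi,\eta)=\operatorname{tr}(A[\xi,\eta])$ is the centralizer of $A$. So $\beta_{F_c}$ is nondegenerate on $\mathcal C^\perp$.

Let $R_t$ be the diagonal matrix with blocks $\operatorname{diag}(t,t^2,\dots,t^{k_j})$. Conjugation by $R_t$ preserves $\mathcal C^\perp$. For $A\in F_c+\mathcal C$ we have $tR_tAR_t^{-1}\to F_c$ as $t\to0$. Therefore $\beta_A$ is nondegenerate on $\mathcal C^\perp$ for every such $A$.

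It follows that $[\mathcal C^\perp,A]\oplus\mathcal C=\mathbb C^{n\times n}$. Thus $F_c+\mathcal C$ is transversal to the similarity class, and $X_\Lambda$ is smooth of dimension $\dim\mathcal S-n=2\ell$. Its tangent space is the $\omega$-orthogonal complement of the symplectic subspace $[\mathcal C^\perp,A]$, so it is symplectic.

Finally, write $A=\sum_i\lambda_i\Pi_i$, where the $\Pi_i$ are the spectral projectors. The connection $\Pi_i\,d$ on $\mathcal L_i$ has curvature $\operatorname{tr}(\Pi_i\,d\Pi_i\wedge d\Pi_i)$, whose class is $-2\pi\sqrt{-1}\,x_i$. Along $[\xi,A]$ we have $d\Pi_i=[\xi,\Pi_i]$. So the curvature takes the value $-\operatorname{tr}(\Pi_i[\xi,\eta])$ on the pair $[\xi,A],[\eta,A]$. Multiplying by $\lambda_i$ and adding gives (6). $\square$

We now construct compact cycles. A *tableau* is a decomposition $\mathcal I=(I_1,\dots,I_k)$ of $\{1,\dots,n\}$ with $\#I_j=r_j$. Its Specht polynomial is
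$$S_{\mathcal I}(a_1,\dots,a_n)=\prod_{j=1}^k\ \prod_{i,l\in I_j,\ i<l}(a_i-a_l).$$
These polynomials are familiar from the theory of Springer representations, which we shall not need.

Let $M_j$ be the set of normal $r_j\times r_j$ matrices with eigenvalues $\lambda_i$, $i\in I_j$. It is a copy of the manifold of complete flags of $\mathbb C^{r_j}$. Let $y_i$, $i\in I_j$, be the Chern classes of its eigenline bundles. We use two classical facts [3].

- The ring $H^*(M_j,\mathbb C)$ is the polynomial ring in the $y_i$, modulo the ideal generated by the symmetric polynomials without constant term.
- The integral of $(\sum_{i\in I_j}a_iy_i)^{\binom{r_j}2}$ over $M_j$ is a nonzero constant times the Vandermonde product of these $a_i$.

**Lemma 4.2.** *For each tableau there is a smooth map $\iota:M_1\times\dots\times M_k\to X_\Lambda$ such that $\iota^*x_i=y_i$ for all $i$. Consequently, for some constant $c_{\mathcal I}\ne0$ and all $a\in\mathbb C^n$,*
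$$\int_{M_1\times\dots\times M_k}\iota^*\Big(\sum_ia_ix_i\Big)^{\ell}=c_{\mathcal I}\,S_{\mathcal I}(a).\tag{7}$$
*Moreover, $\sum_ia_ix_i=0$ only if $a_1=\dots=a_n$.*

**Proof.** For $N_j\in M_j$ put
$$D(s)=\operatorname{diag}(sI-N_1,I_{r-r_1})\cdots\operatorname{diag}(sI-N_k,I_{r-r_k}).$$
The $j$-th factor is $\operatorname{diag}(I-N_j/s,I)\operatorname{diag}(sI_{r_j},I)$. The matrix $\operatorname{diag}(sI_{r_j},I)$ commutes with all the later factors, and the product of these $k$ diagonal matrices is $D_0$. Hence $DD_0^{-1}\to I$, and $D=D_K$ for some $K\in\mathcal H_\Lambda$. Define $\iota(N_1,\dots,N_k)=\rho(K)$.

If $i\in I_j$, all the factors except the $j$-th are invertible at $s=\lambda_i$. So $\operatorname{Ker}D(\lambda_i)$ and $\operatorname{Ker}(\lambda_iI-N_j)$ define isomorphic bundles, and $\iota^*x_i=y_i$. Formula (7) follows from the second fact above.

If $\sum a_ix_i=0$, restriction to $M_1$ shows that $a$ is constant on $I_1$. Since $r\geq2$, any two indices belong to $I_1$ for some tableau. $\square$

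**Proposition 4.3.** *The variety $X_\Lambda$ is irreducible, and its nowhere vanishing regular functions are constant. The first Chern class identifies its Picard group with the lattice*
$$\Gamma=\sum_i\mathbb Zx_i\simeq\mathbb Z^n/\mathbb Z(1,\dots,1).$$
*Furthermore, $x_i^r=0$ for all $i$.*

**Proof.** For $v_1,\dots,v_n\in\mathbb C^r$, let
$$\Delta(v_1,\dots,v_n)=\det[\Psi(\lambda_1)v_1\ \cdots\ \Psi(\lambda_n)v_n].$$
The map $K\mapsto(\operatorname{Ker}D_K(\lambda_i))_i$ is an isomorphism from $\mathcal H_\Lambda$ onto $(\mathbb P^{r-1})^n\setminus\{\Delta=0\}$. Indeed, the vectors $\Psi(\lambda_i)v_i$ are eigenvectors of $A_K$ for distinct eigenvalues, so $\Delta\neq0$. Conversely, if $\Delta\ne0$, the equations $K\Psi(\lambda_i)v_i=D_0(\lambda_i)v_i$ have a unique solution $K$. This is the complex form of [2, Theorem 4.8] for simple spectrum. The bundle $\mathcal L_i$ corresponds to the tautological bundle of the $i$-th factor, so $x_i^r=0$.

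The polynomial $\Delta$ is linear in each $v_i$. A factor of $\Delta$ is therefore linear in the $v_i$ with $i$ in some set $I$, and independent of the others. It has no zeros on $\mathcal H_\Lambda$, so $\sum_{i\in I}x_i=0$. By Lemma 4.2, $I$ is empty or contains every index. Thus $\Delta$ is irreducible.

The complement of an irreducible divisor of multidegree $(1,\dots,1)$ in $(\mathbb P^{r-1})^n$ has only constant units and has Picard group $\mathbb Z^n/\mathbb Z(1,\dots,1)$. These properties pass from $\mathcal H_\Lambda\cong X_\Lambda\times\mathbb C^{\delta_0}$ to the smooth variety $X_\Lambda$. The map $c_1$ is injective by Lemma 4.2. $\square$

**Remark 4.4.** If $\Lambda$ is self-conjugate, $X_\Lambda$ has a real point, by the pole assignment theorem. As $X_\Lambda$ is smooth and irreducible, its real points are Zariski dense. So a polynomial isomorphism between the real sets extends to an isomorphism of the complex varieties that commutes with conjugation.

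## 5. Isomorphism classes of $X_\Lambda$

An isomorphism is not assumed to preserve $\omega$. It must, however, preserve $\omega^\ell$ up to a constant, and by (6) and (7) the Specht polynomials of the poles are periods of that form. To compare periods, we first determine how an isomorphism acts on $\Gamma$. Primes denote objects attached to $\Lambda'$.

**Lemma 5.1.** *Assume that $r\ge3$, or that $r=2$ and $k_2\ge2$. Let $\phi:X_\Lambda\to X_{\Lambda'}$ be an isomorphism of complex varieties. After renumbering $\Lambda'$, there is a sign $\epsilon$ such that $\phi^*x_i'=\epsilon x_i$ for all $i$.*

**Proof.** By Proposition 4.3, $\phi^*$ maps $\Gamma'$ onto $\Gamma$.

Suppose that $r\ge3$. Regard the $x_i$ as the coordinate functions on the dual lattice $Q=\{z\in\mathbb Z^n:\sum z_i=0\}$. Let $\psi$ be a complex quadratic form on $Q$ whose image in $H^4(X_\Lambda,\mathbb C)$ is zero. Restrict it to $M_1$. Then the form $\psi$, on the vectors of $Q$ supported in $I_1$, must be a multiple of $\sum_{i\in I_1}x_i^2$.

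Any three indices lie in some $I_1$, so $\psi(e_a-e_b)$ is the same for all $a\ne b$. These values determine $\psi$, because the $e_a-e_n$ form a basis of $Q$ and their differences have the same form. Together with (5), this shows that the forms vanishing in $H^4$ are exactly the multiples of $\sum x_i^2$.

The automorphism of $Q$ dual to $\phi^*$ therefore multiplies $\sum x_i^2$ by a constant. Comparing shortest vectors, that constant is 1. Every isometry of the root lattice $Q$ is a permutation of the coordinates, possibly followed by $-I$ [4, Ch. 4]. This settles the first case.

Suppose now that $r=2$ and $k_2\geq2$. Then $r_1=r_2=2$ and $n\geq4$. If $(\sum a_ix_i)^2=0$, restriction to $M_1\times M_2=\mathbb P^1\times\mathbb P^1$ gives
$$(a_i-a_j)(a_l-a_t)=0\qquad\text{for all distinct }i,j,l,t.$$
This forces all the $a_i$ but at most one to be equal. Indeed, if $a_1\ne a_2$ then $a_3=\dots=a_n$, and $(a_1-a_3)(a_2-a_4)=0$. Since $x_i^2=0$, the primitive elements of $\Gamma$ with square zero are exactly the $\pm x_i$. After renumbering, $\phi^*x_i'=\epsilon_ix_i$. The signs agree because $\sum x_i'=0$. $\square$

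**Theorem 5.2.** *Let $2\le r\le n-2$, and let $\Lambda,\Lambda'$ be sets of $n$ distinct poles. Then $X_\Lambda\cong X_{\Lambda'}$ over $\mathbb F$ if and only if $\Lambda'=h(\Lambda)$, where*

1. *$h$ is a Möbius transformation over $\mathbb F$, in case $k_1=k_r$;*
2. *$h$ is an affine transformation over $\mathbb F$, in case $k_1>k_r$.*

**Proof.** Sufficiency follows from Lemma 2.2, since $X_\Lambda=\mathcal H_\Lambda$ when $k_1=k_r$.

For necessity, consider first the indices $(n-1,1)$, and let $p(s)=\prod_i(s-\lambda_i)$. For $K\in\mathcal S$,
$$D_K=\begin{bmatrix}a(s)&x\\-y&s-z\end{bmatrix},$$
with $a$ monic of degree $n-1$ and $x,y,z$ scalars. Thus $X_\Lambda$ is the surface $xy=p(z)$. Over a field of characteristic zero, two such surfaces are isomorphic only if their polynomials agree up to a constant factor and an affine change of variable [5]. This is the assertion.

In all the other cases, Lemma 5.1 applies to a complex isomorphism $\phi$. By Remark 4.4, we have such a $\phi$ also when $\mathbb F=\mathbb R$. The forms $\phi^*\omega'^{\ell}$ and $\omega^\ell$ are algebraic, of top degree and nowhere zero. By Proposition 4.3, their ratio is a nonzero constant $c$. Then (6) gives
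$$\epsilon^\ell\Big(\sum_i\lambda_i'x_i\Big)^\ell=c\Big(\sum_i\lambda_ix_i\Big)^\ell.$$
By (7), the ratio $S_{\mathcal I}(\lambda')/S_{\mathcal I}(\lambda)$ is the same for all tableaux.

Put $u_{ij}=(\lambda_i'-\lambda_j')/(\lambda_i-\lambda_j)$. Fix $a\ne b$, and let $w_i=u_{bi}/u_{ai}$ for $i\ne a,b$. Note that $k\ge2$, because $r<n$. Take a tableau with $a\in I_1$ and $b\in I_k$, and compare it with the one obtained by exchanging $a$ and $b$. This gives
$$\prod_{i\in I_1\setminus\{a\}}w_i=\prod_{i\in I_k\setminus\{b\}}w_i.\tag{8}$$

Let $i,j$ be two further indices. Since $2\le r\le n-2$, the tableau can be chosen with $i\in I_1$ and $j\notin I_1$. Apply (8) before and after exchanging $i$ and $j$. We obtain $w_i=w_j$ if $j\notin I_k$, and $w_i^2=w_j^2$ if $j\in I_k$. Now $w_i/w_j=t'/t$, where
$$t=\frac{(\lambda_b-\lambda_i)(\lambda_a-\lambda_j)}{(\lambda_a-\lambda_i)(\lambda_b-\lambda_j)}$$
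and $t'$ is the corresponding cross-ratio of $\Lambda'$. So $t'^2=t^2$. Another ordering of the same four indices gives $(1-t')^2=(1-t)^2$. Hence $t'=t$. All the cross-ratios agree, so $\lambda_i'=h(\lambda_i)$ for a Möbius transformation $h$.

Let $v(s)$, of degree at most 1, be the denominator of $h$. Then $w_i=v(\lambda_a)/v(\lambda_b)$, and (8) says that $v^{r_1-r_k}$ takes the same value at all $n$ poles. If $k_1>k_r$, then $0<r_1-r_k<n$. In that case $v$ is constant and $h$ is affine.

Finally, let $\mathbb F=\mathbb R$. Conjugation acts on cohomology by $x_i\mapsto-x_j$, where $\lambda_j=\overline{\lambda_i}$. It commutes with $\phi^*$, so $\lambda_j'=\overline{\lambda_i'}$ as well. Therefore $h(s)$ and $\overline{h(\bar s)}$ agree at $n\ge4$ points, and $h$ is real. $\square$

When all $m$ indices are equal, we have $\delta=0$ in (3), and we obtain the following consequence.

**Corollary 5.3.** *Assume that $m\ge2$ and $k_1=\dots=k_m\ge2$. Let $\Lambda,\Lambda'$ be self-conjugate sets of $n$ distinct poles. Then $\mathcal H_{(F,G)}(\Lambda)\cong\mathcal H_{(F,G)}(\Lambda')$ if and only if a real Möbius transformation maps $\Lambda$ onto $\Lambda'$.*

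## 6. Isomorphism classes of the cylinders over $X_\Lambda$

In this section, varieties, bundles and morphisms are algebraic and defined over $\mathbb F$. Conditions at points are imposed at all complex points.

Let $\mathcal M$ be a line bundle on a variety $Y$, and let $\sigma=(\sigma_1,\dots,\sigma_\nu)$ be sections of $\mathcal M$ without common zeros. For $\tau\in\mathbb F$, put
$$Z_\tau=\Big\{(y,c):y\in Y,\ c\in(\mathcal M_y^*)^\nu,\ \sum_ic_i(\sigma_i(y))=\tau\Big\}.$$
For $\tau=0$ this is a vector bundle on $Y$, which we call $\mathcal K$.

**Lemma 6.1.** *Let $(Y,\mathcal M,\sigma)$ and $(Y',\mathcal M',\sigma')$ be as above, with the same $\nu$ and with $Y,Y'$ smooth and affine. Suppose that there is an isomorphism $Z_\tau\cong Z'_{\tau'}$ under which the pull-backs of $\mathcal K$ and $\mathcal K'$ are isomorphic. Then $Y\times\mathbb A^{2\nu-2}\cong Y'\times\mathbb A^{2\nu-2}$.*

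**Proof.** By the Euler sequence, $\mathcal K^*$ is the pull-back of the tangent bundle of $\mathbb P^{\nu-1}$ under the map defined by $\sigma$. That tangent bundle is globally generated. The tuples of $2\nu-2$ sections that fail to generate it at a given point have codimension $\nu$, which exceeds $\dim\mathbb P^{\nu-1}$. Hence some tuple defined over $\mathbb F$ generates it everywhere. As $Y$ is affine, $\mathcal K\oplus\mathcal E$ is trivial of rank $2\nu-2$ for some bundle $\mathcal E$.

Identify $Z_\tau$ with $Z'_{\tau'}$, call this variety $Z$, and let $\pi,\pi'$ be its projections. Both have sections, since the bases are affine. So $Z$ is isomorphic over $Y$ to the total space of $\mathcal K$, and over $Y'$ to that of $\mathcal K'$. In particular, the total space of $\pi^*\mathcal E$ is $Y\times\mathbb A^{2\nu-2}$.

Lindel's theorem [13] states that, for $Y'$ smooth and affine over a field, every vector bundle on $Y'\times\mathbb A^N$ is pulled back from $Y'$. The same then holds on $Z$, which is a retract over $Y'$ of such a product. Thus $\pi^*\mathcal E\cong\pi'^*\mathcal E'$ for some $\mathcal E'$, and the total space of this bundle is that of $\mathcal K'\oplus\mathcal E'$.

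Finally, $\pi'^*(\mathcal K'\oplus\mathcal E')\cong\pi^*(\mathcal K\oplus\mathcal E)$ is trivial. Restriction to a section of $\pi'$ shows that $\mathcal K'\oplus\mathcal E'$ is trivial. $\square$

**Proposition 6.2.** *Let $q\in\mathbb F[s]$ be a monic divisor of $\prod_i(s-\lambda_i)$ of degree 1 or 2. Let $\Lambda'$ be obtained from $\Lambda$ by adding $\tau\in\mathbb F$ to the roots of $q$, and assume that it has $n$ distinct elements. Then $X_\Lambda\times\mathbb A^N\cong X_{\Lambda'}\times\mathbb A^N$, where $N=2r-2$ if $\deg q=1$, and $N=r^2+r-2$ if $\deg q=2$.*

**Proof.** If $r=1$, both varieties are points, so let $r\ge2$. The spaces $V$ of Section 2.3 form a vector bundle on $\mathcal H_\Lambda$, and the columns $b_1,\dots,b_r$ of $B$ are sections of it. We first construct an isomorphism $Z_\tau\cong Z'_{-\tau}$ for $Y=\mathcal H_\Lambda$ and $Y'=\mathcal H_{\Lambda'}$.

*Degree 1.* Take $\mathcal M=V$ and $\sigma=(b_1,\dots,b_r)$, so that $\nu=r$. By controllability there are no common zeros. An element $c\in(V^*)^r$ is a map $V\to\mathbb F^r$, and $Bc$ is multiplication by $\sum c_i(b_i)$. By Section 2.3,
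$$(K,c)\longmapsto(K+cW,-c)$$
is an isomorphism $Z_\tau\to Z'_{-\tau}$, and it identifies $\sigma$ with $\sigma'$.

*Degree 2.* Take $\mathcal M=\bigwedge^2V$, and let $\sigma$ consist of the $\nu=r(r+1)/2$ sections
$$f_i=b_i\wedge Jb_i,\qquad\mu_{ij}=b_i\wedge b_j\quad(i<j).$$
If all the $\mu_{ij}$ vanish at a point, the $b_i$ span a line there. By controllability this line is not $J$-invariant, so some $f_i$ is nonzero.

The elements of $\mathcal M^*$ are alternating forms on $V$. For such a form $c$ we define two operations $K\mapsto K+LW$. In both, $V$, $W$ and $B$ are kept fixed and $J$ is replaced by $J+BL$.

**(a)** For $i<j$, take $L=e_j\,c(b_i,\cdot)-e_i\,c(b_j,\cdot)$. Since $\dim V=2$, we have $BL=c(\mu_{ij})I$.

**(b)** For one index $i$, put $\theta=c(b_i,Jb_i)$ and take $L=e_i\kappa$, where
$$\kappa(v)=c\big(b_i,\ 2Jv-(\operatorname{tr}J+\theta)v\big).$$
The map $\xi=b_i\,c(b_i,\cdot)$ satisfies $\xi^2=0$ and $\xi J\xi=\theta\xi$. The polarized Cayley–Hamilton identity gives $J\xi+\xi J=(\operatorname{tr}J)\xi+\theta I$. Hence
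$$J+BL=(I+\xi)(J+\theta I)(I+\xi)^{-1}.$$

So (a) translates both eigenvalues of $J$ by $c(\mu_{ij})$, and (b) translates them by $\theta$. Each operation is undone by the same operation with $-c$. This is clear for (a). For (b), note that $c(b_i,J\,\cdot)$ is unchanged and that $\operatorname{tr}J$ increases by $2\theta$, so the second operation uses $-\kappa$.

The operations (a) commute with one another and with the operations (b). Indeed, $L$ does not involve $J$ in (a), and in (b) it is unchanged when a multiple of $I$ is added to $J$.

Given $c=(c_i,c_{ij})\in(\mathcal M^*)^\nu$, apply (b) with $c_1,\dots,c_r$ in this order, and then (a) with all the $c_{ij}$. Let $K'$ be the result, and let $\kappa_1,\dots,\kappa_r$ be the covectors used. Just before the $j$-th step, the induced map is $J+\sum_{i<j}b_i\kappa_i$. The total translation is therefore
$$\Theta(K,c)=\sum_jc_j(f_j)+\sum_{i<j}\big(c_{ij}-\kappa_i(b_j)c_j\big)(\mu_{ij}).$$
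The $\kappa_i$ do not depend on the $c_{ij}$. So the substitution $c_{ij}\mapsto c_{ij}-\kappa_i(b_j)c_j$ is invertible, and it identifies $\{\Theta=\tau\}$ with $Z_\tau$ over $\mathcal H_\Lambda$.

Define $\Theta'$ over $\mathcal H_{\Lambda'}$ in the same way, with the operations (b) in the reverse order. Then $\{\Theta'=-\tau\}$ is identified with $Z'_{-\tau}$. By Section 2.3, the map $(K,c)\mapsto(K',-c)$ is an isomorphism from $\{\Theta=\tau\}$ onto $\{\Theta'=-\tau\}$.

Under this isomorphism $\mu'_{ij}=\mu_{ij}$, and each $f_l'-f_l$ is a combination of the $\mu_{ij}$ with regular coefficients. Thus $\sigma$ and $\sigma'$ differ by a unitriangular matrix, and the pull-backs of $\mathcal K$ and $\mathcal K'$ are isomorphic.

*Passage to $X_\Lambda$.* In both degrees, the construction uses no basis of the state space. It therefore commutes with the similarities $T$ that define $\sim$. Restrict it to $K\in X_\Lambda$, and transport the result by the similarity that takes $K'$ to $\rho(K')$. By Lemma 2.1, this gives a morphism
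$$Z_\tau|_{X_\Lambda}\longrightarrow Z'_{-\tau}|_{X_{\Lambda'}}.$$
The morphism built in the same way in the opposite direction is its inverse, by the uniqueness of $\rho(K)$ and of $T$. The isomorphism between the pull-backs of $\mathcal K$ and $\mathcal K'$ is transported with it. Lemma 6.1 now applies to $X_\Lambda$ and $X_{\Lambda'}$. $\square$

**Theorem 6.3.** *Let $\Lambda,\Lambda'$ be sets of $n$ distinct poles.*

1. *If $\Lambda,\Lambda'\subset\mathbb F$, then $X_\Lambda\times\mathbb F^{2r-2}\cong X_{\Lambda'}\times\mathbb F^{2r-2}$.*
2. *If $\Lambda,\Lambda'\subset\mathbb R$ and $\delta\ge2r-2$, then $\mathcal H_{(F,G)}(\Lambda)\cong\mathcal H_{(F,G)}(\Lambda')$.*
3. *If $\Lambda,\Lambda'$ are self-conjugate, have equally many real elements, and $\delta\ge r^2+r-2$, then $\mathcal H_{(F,G)}(\Lambda)\cong\mathcal H_{(F,G)}(\Lambda')$.*

**Proof.** For item 1, move the poles one at a time through unoccupied positions, and apply Proposition 6.2 with $\deg q=1$. Item 2 follows from item 1 and (3). For item 3, join $\Lambda$ to $\Lambda'$ as in Lemma 2.3. The Möbius steps are covered by Lemma 2.2 and (1). The shifts are covered by Proposition 6.2 and (3). $\square$

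**Corollary 6.4.** *If $\operatorname{rank}G<m$, then $\mathcal H_{(F,G)}(\Lambda)\cong\mathcal H_{(F,G)}(\Lambda')$ for all sets $\Lambda,\Lambda'$ of $n$ distinct real poles.*

**Proof.** Here $\delta\ge n+\delta_0$. Suppose that $n>r$. If $k_1=k_r$, then $n\ge2r$. If $k_1>k_r$, then $\delta_0\ge r-1$. In both cases $\delta\ge2r$, and Theorem 6.3 applies.

If $n=r$, then $(F_c,G_c)=(0,I)$, and $\mathcal H_\Lambda$ is a whole similarity class. A polynomial $f$ with $f(\lambda_i)=\lambda_i'$ gives the isomorphism $K\mapsto f(K)$, and (1) finishes the proof. $\square$

**Remark 6.5.** Each partition of $n$ with $r$ parts, $2\le r\le n-2$, thus gives a family of pairwise nonisomorphic smooth complex affine varieties whose products with $\mathbb C^{2r-2}$ are all isomorphic. The family has $n-3$ parameters if the parts are equal, and $n-2$ otherwise.

**Example 6.6.** Let $\Lambda=\{-1,-2,-3,-4\}$ and $\Lambda'=\{-1,-2,-3,-5\}$. Consider a point mass in the plane, $\ddot z=u$ with $z,u\in\mathbb R^2$. Its indices are $(2,2)$, and
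$$\mathcal H_{(F,G)}(\Lambda)=\Big\{(K_0,K_1):\det(s^2I_2-sK_1-K_0)=\prod_i(s-\lambda_i)\Big\}$$
is a manifold of dimension 4 in $\mathbb R^8$. The cycles of Lemma 4.2 are copies of $S^2\times S^2$ in its complexification. The periods of $\omega^2$ over them are, up to signs and a common factor,
$$(\lambda_1-\lambda_2)(\lambda_3-\lambda_4),\qquad(\lambda_1-\lambda_3)(\lambda_2-\lambda_4),\qquad(\lambda_1-\lambda_4)(\lambda_2-\lambda_3).$$

The cross-ratios of $\Lambda$ are $4$, $1/4$, $4/3$, $3/4$, $-3$ and $-1/3$, whereas $3/2$ is a cross-ratio of $\Lambda'$. By Corollary 5.3, the two sets of gains are not polynomially isomorphic. They are birationally diffeomorphic by Theorem 3.1, and their products with $\mathbb R^2$ are polynomially isomorphic by Theorem 6.3.

If a third force acting in the plane is added, the indices become $(2,2,0)$, and the two sets of gains are polynomially isomorphic. The same holds for any system with indices $(3,1)$, since then $\delta=2=2r-2$. $\square$

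## 7. Conclusions

The birational diffeomorphism class of $\mathcal H_{(F,G)}(\underline\alpha)$ depends only on the type of $\underline\alpha$. For distinct poles, its polynomial isomorphism class can behave in two opposite ways. With at least two inputs and equal indices of size at least 2, it determines the poles up to a real Möbius transformation. With $\delta\ge r^2+r-2$, it depends at most on the number of real poles. For real poles, $\delta\ge2r-2$ or one redundant input already makes it independent of them.

Three cases are not settled here. The first is the polynomial classification of $\mathcal H_{(F,G)}(\Lambda)$ when $\delta$ is positive but below these bounds; for two independent inputs and real poles, this leaves only $k_1-k_2=1$. The second is the classification of $X_\Lambda$ for $r=n-1\ge3$. The third is the polynomial classification for repeated poles.
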